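# Transfer Learning for Covariance Matrix Estimation: A General Minimax Theory under Operator Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates for covariance matrix estimation under the spectral norm, with or without source samples, have been derived one parameter space at a time. We give a single formula for a broad family of convex models. Gaussian samples are observed from a target and any number of sources. The joint constraints on their covariance matrices may be any bounded symmetric convex set that is unchanged when the sign of a variable is reversed.

For every $\ell_p\to\ell_q$ operator norm with $p\le q$, we show that the minimax risk is the square of an explicit *column modulus*, up to a factor of at most $\log^3 d$ in dimension $d$. One estimator attains this rate for all of these norms at once. We deduce a closed-form rate for bandable matrices with many sources and general disparity norms, which exhibits new phase transitions. We also show that auto-smoothing holds in every convex entrywise model but can fail by a polynomial factor under spectral disparity. Finally, we determine the best risk achievable by tapering in every model of the family.

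*MSC2020 subject classifications:* Primary 62H12; secondary 62C20.

*Keywords and phrases:* Covariance matrix, minimax rate, modulus of continuity, operator norm, phase transition, tapering, transfer learning.

## 1. Introduction

A large covariance matrix can be estimated accurately only if something is known about its structure. The natural loss is often an operator norm, and the spectral norm in particular controls eigenvalues and eigenvectors. Optimal rates are known for several structures, among them bandable [2, 7] and sparse [8] matrices; see [5] for a survey. Each structure has required its own estimator and its own lower bound.

Transfer learning adds a second kind of knowledge, namely that the target resembles other populations from which data are available. Cai and Kim [4] studied a bandable target and a bandable source, with decay rates $\alpha_0,\alpha_1$ and sample sizes $n_0,n_1$, whose difference is at most $\delta$ in the matrix $\ell_1$-norm. In large dimension $d$, and apart from terms involving $\log d$, their minimax rate under the squared spectral norm is

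$$
(n_0+n_1)^{-\frac{2\alpha_{\max}}{2\alpha_{\max}+1}}+\Big(n_0^{-\frac{2\alpha_0}{2\alpha_0+1}}\wedge\delta^2\Big),\qquad \alpha_{\max}=\alpha_0\vee\alpha_1. \tag{1}
$$

The pooled sample thus benefits from the better of the two decay rates, an effect they call *auto-smoothing*. They ask what happens for other losses and other structures.

Behind these questions lies a more basic one. Given any description of the matrices and of how they resemble each other, how much are the sources worth? For linear functionals, such questions are answered by the modulus of continuity of Donoho and Liu [11, 13]. For Euclidean and Frobenius losses, they are answered by local entropy [19, 20]. The purpose of this paper is to give an explicit answer for operator norms.

### 1.1. Formulation of the problem

Consider the phoneme example of [4], in which recordings of a common sound help to estimate the covariance matrix of a rare one. Two sounds might differ slightly at all pairs of frequencies, substantially at a few pairs, or along a few directions. These possibilities correspond to three different norms for the disparity. There are also dozens of sounds that could serve as sources. Our model allows all of these.

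We observe independent vectors

$$X_{k,i}\sim N(0,\Sigma_k),\qquad 1\le i\le n_k,\quad 0\le k\le K,$$

in dimension $d\ge3$, with every $n_k\ge1$. The target is $k=0$, and $K=0$ is the conventional problem. Unknown means would cost one observation per sample. Write $\Sigma_k=I+\Delta_k$. All prior knowledge is expressed by requiring the tuple $\Delta=(\Delta_0,\dots,\Delta_K)$ to lie in a set $\mathcal K$. Matrix operations act on tuples componentwise.

**Assumption 1 (Sign-invariant convex model).** The set $\mathcal K$ is a nonempty compact convex set of tuples of symmetric matrices, and $\mathcal K=-\mathcal K$. For every diagonal matrix $D$ with diagonal entries $\pm1$, we have $D\mathcal KD=\mathcal K$. For some $\rho\ge1$, every $\Delta\in\mathcal K$ satisfies $\max_k\|\Delta_k\|_2\le\rho$.

The invariance says that the assumptions are unaffected if a variable is replaced by its negative in all samples. It holds for bandable structure in any geometry and for known sparsity patterns. It also holds for any Schatten, $\ell_p\to\ell_q$ or entrywise norm bound on any linear combination of the $\Delta_k$.

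Fix $1\le p\le q\le\infty$ and let $\|A\|=\sup_{\|v\|_p\le1}\|Av\|_q$. The spectral norm, the matrix $\ell_1$-norm and the largest absolute entry correspond to $(p,q)=(2,2)$, $(1,1)$ and $(1,\infty)$. The minimax risk is

$$R(\mathcal K)=\inf_{\widehat\Sigma}\ \sup_{\Delta}\ \mathbb E\|\widehat\Sigma-\Sigma_0\|^2,$$

where the supremum runs over those $\Delta\in\mathcal K$ for which every $\Sigma_k$ is positive semidefinite.

### 1.2. Main results and our contribution

Measure the information that all samples carry about column $j$, and about the whole tuple, by

$$\iota_j(\Delta)=\sum_{k=0}^K n_k\|\Delta_ke_j\|_2^2,\qquad \iota(\Delta)=\sum_{j=1}^d\iota_j(\Delta).$$

**Definition 1 (Column modulus).** A tuple $\Delta$ is *$t$-faint* if one of the following holds.

1. For some $T\subset[d]$, every $\Delta_k$ vanishes on $T\times T$ and on $T^c\times T^c$, and $\iota_j(\Delta)\le t$ for each $j\in T$.
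2. Every $\Delta_k$ is diagonal, and $\iota(\Delta)\le t$.

The *column modulus* of $\mathcal K$ is

$$\omega(t)=\sup\{\|\Delta_0\|:\ \Delta\in\mathcal K \text{ is } t\text{-faint}\}.$$

The classical modulus gives one information budget to the whole perturbation. Here each column of an off-diagonal block has its own budget. Scaling shows that $\omega(ct)\le\sqrt c\,\omega(t)$ for $c\ge1$.

Our main result is that, with $\gamma=(1-1/p)\vee(1/q)$,

$$
\omega(1)^2\ \lesssim\ R(\mathcal K)\ \lesssim\ (\log d)^{2\gamma}\,\omega(\log d)^2\ \le\ (\log d)^{2\gamma+1}\,\omega(1)^2. \tag{2}
$$

The constants depend only on $\rho$. No relation is required among the dimension, the sample sizes and the number of sources. For the spectral norm the two ends differ by $\log^2d$.

Finding a minimax rate therefore reduces to a deterministic extremal problem. We solve that problem for bandable matrices with any number of sources, each with its own disparity norm. We then show that the two-term form of (1) holds in all convex entrywise models, and that it fails when the target is supported on an expander graph and the disparity is spectral.

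We also characterize the best risk of tapering estimators, a family that contains the blockwise tridiagonal estimator of [4]. Up to logarithms, it is the minimax risk over a certain hull of $\mathcal K$. This is a spectral-norm counterpart of the theorem of Donoho, Liu and MacGibbon [14] on linear estimators and quadratically convex hulls.

Our lower bound is an abstract form of the Assouad argument of Cai, Zhang and Zhou [7]. The main contribution is to show that this argument is nearly tight in every model satisfying Assumption 1. The estimator is a polyhedral estimate in the sense of Juditsky and Nemirovski [15], and each of its contrasts comes from the duality in [11, 15]. The general near-optimality results of [15] require the parameter set and the dual ball of the loss to be spectratopes, which we do not assume. What is new is a recursive design of the contrasts and the halving argument that it permits.

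For vectors, near-minimaxity under many losses through a modulus goes back to [12]. Oracle rates with many sources under Euclidean loss are given in [9].

### 1.3. Organization and notation

Section 2 establishes (2). Section 3 studies the effectiveness of transfer learning, and Section 4 the optimality of tapering. Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

We write $L=\log d$, $J=\lceil\log_2d\rceil$ and $n=\sum_kn_k$, and $q'$ for the conjugate exponent of $q$. For a matrix $A$, the spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $A^\circ=A-\operatorname{diag}A$. The entrywise product is $\odot$. The coordinate projection onto $S$ is $P_S$, and $v_S=P_Sv$. For tuples, $\langle A,\Delta\rangle=\sum_k\operatorname{tr}(A_kΔ_k)$. The data enter through

$$Y_k=\frac1{n_k}\sum_iX_{k,i}X_{k,i}^\top-I.$$

The symbols $\lesssim$ and $\asymp$ hide constants. The symbol $\approx$ also hides a fixed power of $\log d$.

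## 2. Optimal transfer learning

### 2.1. Estimation method and minimax upper bound

An operator norm is a supremum of bilinear forms, so it is natural to estimate each form and take a union bound. A form involving $m$ variables must then be controlled with failure probability $d^{-Cm}$. At this level, perturbations with total information of order $mL$ cannot be excluded.

Such a perturbation has information $O(L)$ in at least half of the $m$ columns, but it may be large on the others. We deal with these other columns by treating forms in increasing order of $m$. Each new contrast is designed only against perturbations that have passed all earlier ones.

Let $\mathcal V=\{0,\pm1,\pm2^{-1},\dots,\pm2^{-J}\}^d$. Let $\mathcal F_1$ consist of the $d$ functionals $\Delta\mapsto(\Delta_0)_{jj}$. For $2\le m\le d$, let $\mathcal F_m$ consist of the functionals

$$\Delta\mapsto u^\top\Delta_0^\circ v,\qquad u,v\in\mathcal V,\quad |\operatorname{supp}u\cup\operatorname{supp}v|=m.$$

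For a tuple $A$ of symmetric matrices, define

$$\pi_m(A)=4\rho\Big[\Big(6mL\sum_k\frac{\|A_k\|_F^2}{n_k}\Big)^{1/2}+6mL\max_k\frac{\|A_k\|_2}{n_k}\Big].$$

**Algorithm 1 (Nested polyhedral estimator).**

1. Set $\mathcal Q_0=\mathcal K$.
2. For $m=1,\dots,d$, choose for every $f\in\mathcal F_m$
$$A_f\in\operatorname*{argmin}_A\Big\{\pi_m(A)+\max_{\Delta\in\mathcal Q_{m-1}}\big(f(\Delta)-\langle A,\Delta\rangle\big)\Big\},$$
and set
$$\mathcal Q_m=\{\Delta\in\mathcal Q_{m-1}:|\langle A_f,\Delta\rangle|\le\pi_m(A_f)\text{ for all }f\in\mathcal F_m\}.$$
3. With the convention $0/0=0$, choose measurably
$$\widehat\Delta\in\operatorname*{argmin}_{\Delta\in\mathcal K}\ \max_m\max_{f\in\mathcal F_m}\frac{|\langle A_f,Y-\Delta\rangle|}{\pi_m(A_f)}.$$
4. Output $\widehat\Sigma=I+\widehat\Delta_0$.

The contrasts do not depend on the data, and no step depends on the loss.

**Theorem 2.1 (Nested polyhedral estimator).** *Under Assumption 1, for every distribution in the model there is a random variable $Z\ge1$, with $\mathbb P(Z>z)\le3d^{-z}$ for $z\ge1$, such that*

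$$\|\widehat\Sigma-\Sigma_0\|\le C\rho\,Z\,L^{\gamma}\,\omega(L)$$

*simultaneously for all $1\le p\le q\le\infty$. Here $C$ is an absolute constant. In particular, $R(\mathcal K)\lesssim L^{2\gamma}\omega(L)^2$.*

### 2.2. Matching lower bound

**Theorem 2.2 (Minimax lower bound).** *Under Assumption 1, for all $1\le p\le q\le\infty$,*

$$R(\mathcal K)\ge(32\rho)^{-2}\,\omega(1)^2.$$

Theorems 2.1 and 2.2 give (2). Some logarithmic gap is unavoidable. For $K=0$ and the class of bounded diagonal matrices, $\omega(1)^2\asymp1/n$, while the spectral risk is of order $L/n$ when $L\le n$ [7].

The proof of Theorem 2.2 examines the estimator only through its action on one fixed vector. Up to logarithms, estimating all of $\Sigma_0$ in spectral norm is therefore no harder than estimating $\Sigma_0u$ for the hardest known unit vector $u$.

## 3. Effectiveness of transfer learning

### 3.1. Bandable matrices with general disparity norms

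Let $\mathcal B_\alpha$ be the set of symmetric matrices $A$ satisfying

$$\max_j|A_{jj}|\le M,\qquad \max_j\sum_{i:|i-j|\ge h}|A_{ij}|\le Mh^{-\alpha}\quad(h=1,2,\dots).$$

Let $\nu_1,\dots,\nu_K$ be any norms on $d\times d$ matrices that are invariant under left and right multiplication by signed permutation matrices. Given $\alpha_k>0$ and $\delta_k\ge0$, consider

$$\mathcal K=\{\Delta:\ \Delta_k\in\mathcal B_{\alpha_k}\ (0\le k\le K),\quad \nu_k(\Delta_k-\Delta_0)\le\delta_k\ (1\le k\le K)\}. \tag{3}$$

Write $\nu_k(s,m)$ for the larger of the $\nu_k$-norms of an $s\times m$ block of ones and of its transpose, both padded with zeros. The same quantity for the loss is

$$\lambda(s,m)=s^{1/q}m^{1-1/p}\vee m^{1/q}s^{1-1/p}.$$

For given $(s,m)$, put $\eta_0=0$, $\eta_k=\delta_k/\nu_k(s,m)$ and $N_k=\sum_{l:\eta_l\le\eta_k}n_l$.

**Theorem 3.1 (Bandable transfer learning).** *In model (3), $R(\mathcal K)\approx\Psi^2$, where*

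$$\Psi=\max_{1\le s\le m\le d/2}\lambda(s,m)\,a(s,m),\qquad a(s,m)=\min_{0\le k\le K}\Big\{\eta_k+\Big(m^{-1-\alpha_k}\wedge(sN_k)^{-1/2}\Big)\Big\}.$$

*The constants depend only on $M$ and $\max_k\alpha_k$.*

Thus a disparity norm matters only through its values on blocks of ones.

**Corollary 3.2 (One source).** *Let $K=1$, $\alpha=\alpha_0$, $\delta=\delta_1$ and $d\ge n^{1/(2\alpha)}$. Under the spectral norm,*

$$R(\mathcal K)\approx n^{-\frac{2\alpha_{\max}}{2\alpha_{\max}+1}}+\Big(n_0^{-\frac{2\alpha}{2\alpha+1}}\wedge\psi\Big),$$

*with $\psi$ given in Table 1.*

**Table 1.** *The disparity term, and the value of $\delta$ at which it reaches the target-only rate.*

| Disparity norm | $\psi$ | Critical $\delta$ |
|---|---|---|
| Any Schatten norm | $\delta^2$ | $n_0^{-\alpha/(2\alpha+1)}$ |
| Largest column $\ell_r$-norm, $1\le r\le\infty$ | $\delta^{2\alpha/(\alpha+1-1/r)}$ | $n_0^{-(\alpha+1-1/r)/(2\alpha+1)}$ |
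| Sum of absolute entries | $\delta^2\wedge\delta n_0^{-1/2}\wedge\delta^{1/(\alpha+2)}n_0^{-(\alpha+1)/(\alpha+2)}$ | $n_0^{(1-\alpha)/(2\alpha+1)}$ |

The case $r=1$ recovers (1) up to logarithms. The last row has two additional phase transitions. When $\alpha<1$, it shows that a source can help even though its disparity tends to infinity.

### 3.2. The scope of auto-smoothing

Now let $K=1$ and

$$\mathcal K=\{\Delta:\ \Delta_0\in\mathcal A_0,\ \Delta_1\in\mathcal A_1,\ \Delta_1-\Delta_0\in\mathcal D\}.$$

Write $R_N(\mathcal A)$ for the one-sample minimax risk over $\mathcal A$ with $N$ observations. Formula (1) suggests the general law

$$R(\mathcal K)\approx R_{n_0+n_1}(\mathcal A_0\cap\mathcal A_1)+R_{n_0}(\mathcal A_0\cap\mathcal D). \tag{4}$$

The first intersection expresses auto-smoothing. Call a set of symmetric matrices *solid* if, together with $A$, it contains every symmetric $A'$ with $|A'_{ij}|\le|A_{ij}|$ for all $i,j$.

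**Proposition 3.3 (Entrywise models).** *If $\mathcal A_0,\mathcal A_1,\mathcal D$ are nonempty, closed, convex and solid, and $\mathcal A_0,\mathcal A_1$ are bounded by $\rho$ in spectral norm, then (4) holds for all $p\le q$.*

The law is not universal. Let $G$ be a bipartite $\kappa$-regular graph on $[d]$ whose biadjacency matrix has second singular value at most $2\sqrt\kappa$. Arbitrarily large such graphs exist for every $\kappa\ge3$ [18].

**Proposition 3.4 (Failure of auto-smoothing).** *Let $\mathcal A_1$ and $\mathcal D$ be the spectral-norm balls of radii $1$ and $\delta$. Let $\mathcal A_0$ consist of the members of $\mathcal A_1$ supported on the diagonal and the edges of $G$. If $\kappa\le n_0\le n_1$, then under the spectral norm*

$$R(\mathcal K)\approx\frac\kappa{n_1}+\min\Big\{\frac\kappa{n_0},\ \kappa\delta^2,\ \delta^2+\frac d{n_1}\Big\},$$

*whereas the right side of (4) is $\approx\kappa/n_1+(\kappa/n_0\wedge\delta^2)$.*

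For $\delta^2=1/n_0$ and $d\ge n_1\ge\kappa n_0$, the law (4) predicts a gain by a factor $\kappa$, but the true gain is at most logarithmic. The reason is that a matrix supported on an expander can be spectrally close to a dense matrix, whose entries are too small for even the large source sample to resolve.

## 4. Optimality of tapering

This section concerns the spectral norm. A *tapering estimator*, also called a masked estimator [10, 16], has the form

$$I+\sum_kW_k\odot Y_k$$

with deterministic symmetric matrices $W_k$. Let $R^{\rm tap}(\mathcal K)$ be the infimum of the maximal risk over these estimators.

Define $\mathcal K^\sharp$ as the closure of the set of finite sums

$$\sum_iD_i\Delta^{(i)}D_i,\qquad \Delta^{(i)}\in\mathcal K,\quad D_i\text{ diagonal},\quad\sum_iD_i^2\preceq I.$$

This is a diagonal version of the $C^*$-convex hull [17]. It satisfies Assumption 1 with the same $\rho$. Let $\omega^\sharp$ be its column modulus.

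**Theorem 4.1 (Minimax tapering risk).** *Under Assumption 1,*

$$\omega^\sharp(1)^2\lesssim R^{\rm tap}(\mathcal K)\lesssim\log^4(nd)\,\omega^\sharp(1)^2.$$

*Hence $R^{\rm tap}(\mathcal K)$ equals $R(\mathcal K^\sharp)$ up to powers of $\log(nd)$.*

Tapering is therefore nearly minimax exactly when passing to the hull nearly preserves the modulus. If $\mathcal K$ is defined by any collection of constraints of the form $\|\sum_kU_k\odot\Delta_k\|_2\le1$, then $\mathcal K^\sharp=\mathcal K$. This covers entrywise bounds, known supports and spectral disparities. The taper is then obtained from the convex program (C.2).

In other models, tapering can lose the whole benefit of the source.

**Corollary 4.2 (Suboptimality of tapering).** *In the last row of Table 1,*

$$R^{\rm tap}(\mathcal K)\gtrsim\delta^2\wedge n_0^{-2\alpha/(2\alpha+1)}.$$

Suppose that $\delta$ is a power of $n_0$ strictly between $n_0^{-\alpha/(2\alpha+1)}$ and $n_0^{(1-\alpha)/(2\alpha+1)}$, and that $d$ is polynomial in $n_0$. A polynomially larger source sample then improves the minimax rate by a polynomial factor, yet no tapering estimator improves on the target-only rate.

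## 5. Discussions

The column modulus determines the minimax rate in every model satisfying Assumption 1, but only up to logarithms. For their particular model, the minimax rate of Cai and Kim [4] is sharper in this respect. We do not know whether the factor $L^{\gamma}$ in Theorem 2.1 is needed.

Convexity cannot be dropped. For one sample and matrices with at most $\kappa$ nonzero entries per column in unknown positions, Definition 1 gives $\omega(1)^2\le\kappa/n$. The true rate is $\kappa^2L/n$ in the regime of [8]. Nonconvex sparse and spiked classes thus remain outside the theory.

The upper bound uses Gaussianity only through the concentration inequality (A.2). It assumes that $\mathcal K$ is known, and we have not treated adaptation. Algorithm 1 also uses exponentially many contrasts. We do not expect a fast version for every $\mathcal K$, since entrywise $\ell_1$ constraints come close to sparse principal component detection [1].

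## Supplementary Material

### A. Proofs for Section 2

**Lemma A.1.** *Let $\Delta\in\mathcal K$.*

(a) *$\operatorname{diag}\Delta\in\mathcal K$.*

(b) *Let $S,T$ be disjoint, let $D$ be diagonal with entries in $[-1,1]$, and put $B=P_S\Delta P_TD$. Then $B+B^\top\in\mathcal K$. If $\iota_j(B)\le t$ for all $j$, then $\|B_0\|\vee\|B_0^\top\|\le\omega(t)$.*

(c) *If $\iota_j(\Delta)\le t$ for all $j\in\operatorname{supp}v$, or for all $j\in\operatorname{supp}u$, then*
$$|u^\top\Delta_0^\circ v|\le4\omega(t)\|u\|_{q'}\|v\|_p.$$

*Proof.* Write $D_\varepsilon$ for the diagonal matrix with diagonal $\varepsilon$. Averaging $D_\varepsilon\Delta D_\varepsilon$ over uniform signs gives (a).

For (b), let $E=I-2P_T$. Then $\mathcal K$ contains

$$\Delta'=\tfrac12(\Delta-E\Delta E)=P_{T^c}\Delta P_T+P_T\Delta P_{T^c}.$$

Take independent signs $\varepsilon_j$ with mean $1$ on $S$, mean $D_{jj}$ on $T$, and mean $0$ elsewhere. Since $\Delta'$ has zero diagonal, $\mathbb E\,D_\varepsilon\Delta'D_\varepsilon=B+B^\top$. Under the additional hypothesis this tuple is $t$-faint, and $B_0$ and $B_0^\top$ are submatrices of its target component.

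For (c), take a uniformly random subset $A\subset[d]$, and put $S=A^c$ and $T=A\cap\operatorname{supp}v$. Then $u^\top\Delta_0^\circ v=4\,\mathbb E\,u^\top P_S\Delta_0P_Tv$, and (b) applies. The case of $\operatorname{supp}u$ is the same, using the bound on $B_0^\top$. ∎

**Lemma A.2.** *Every $u\in\mathbb R^d$ is a convex combination of multiples $\bar u$ of elements of $\mathcal V$ that satisfy $\|\bar u\|_r\le3\|u\|_r$ for all $r\in[1,\infty]$.*

*Proof.* Assume $\|u\|_\infty=1$. Round each $|u_j|$ up to the nearest element $w_j$ of $\{2^{-J},\dots,2^{-1},1\}$. Then $w_j\le2|u_j|+1/d$, so $\|w\|_r\le2\|u\|_r+1\le3\|u\|_r$. The vector $u$ lies in the box whose vertices are the sign changes of $w$. ∎

Put $t_*=300\rho^2L$. The next lemma rests on the duality in [11] and [15, Proposition 3.2].

**Lemma A.3.** *If $f\in\mathcal F_m$ and $\Delta\in\mathcal Q_m$, there is $\Delta'\in\mathcal Q_{m-1}$ with $|f(\Delta)|\le f(\Delta')$ and $\iota(\Delta')\le mt_*/2$.*

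*Proof.* The set $\mathcal Q_{m-1}$ is compact, convex and symmetric. The objective defining $A_f$ is continuous and at least $\pi_m(A)$, so its minimum $\mu$ is attained. By symmetry,

$$|f(\Delta)|\le|\langle A_f,\Delta\rangle|+|f(\Delta)-\langle A_f,\Delta\rangle|\le\mu.$$

Exchanging the minimum and the maximum by the minimax theorem gives

$$\mu=\max\{f(\Delta'):\ \Delta'\in\mathcal Q_{m-1},\ \langle A,\Delta'\rangle\le\pi_m(A)\text{ for all }A\}.$$

For a maximizer $\Delta'$, take $A_k=n_k\Delta'_k$. With $y=6mL$, we obtain $\iota(\Delta')\le4\rho\sqrt{y\,\iota(\Delta')}+4\rho^2y$. Hence $\iota(\Delta')\le25\rho^2y=mt_*/2$. ∎

**Proposition A.4.** *Every $\Delta\in\mathcal Q_d$ satisfies $\|\Delta_0\|\le73(J+1)^\gamma\omega(t_*)$.*

*Proof.* Apply Lemma A.3 with $m=1$. The tuple $\operatorname{diag}\Delta'$ is $t_*$-faint and belongs to $\mathcal K$, so $|(\Delta_0)_{jj}|\le\omega(t_*)$ for every $j$. Because $p\le q$, this gives $\|\operatorname{diag}\Delta_0\|\le\omega(t_*)$.

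For the off-diagonal part we prove the following claim by induction on $m\ge1$. If $u,v\in\mathcal V$ have joint support $U$ of size $m$, and $\Delta\in\mathcal Q_m$, then $U$ has a partition $U_1,\dots,U_r$ with $r\le1+\log_2m$ such that

$$|u^\top\Delta_0^\circ v|\le4\omega(t_*)\sum_{i=1}^r\Big(\|u\|_{q'}\|v_{U_i}\|_p+\|u_{U_i}\|_{q'}\|v\|_p\Big). \tag{A.1}$$

For $m=1$ the left side vanishes. For $m\ge2$, take $\Delta'$ from Lemma A.3, and let

$$H=\{j\in U:\iota_j(\Delta')>t_*\},\qquad U_1=U\setminus H.$$

Since $\iota(\Delta')\le mt_*/2$, we have $|H|\le m/2$. With $E=(\Delta'_0)^\circ$,

$$|u^\top\Delta_0^\circ v|\le u^\top Ev=u^\top Ev_{U_1}+u_{U_1}^\top Ev_H+u_H^\top Ev_H.$$

Lemma A.1(c) bounds the first two terms by the $i=1$ term of (A.1). The last term vanishes if $H$ is empty. Otherwise $u_H,v_H\in\mathcal V$ have joint support $H$, and

$$\Delta'\in\mathcal Q_{m-1}\subset\mathcal Q_{|H|}.$$

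The induction hypothesis, applied to $\Delta'$, supplies a partition of $H$ into at most $\log_2m$ parts. This proves (A.1).

By Hölder's inequality,

$$\sum_i\|v_{U_i}\|_p\le r^{1-1/p}\|v\|_p,\qquad \sum_i\|u_{U_i}\|_{q'}\le r^{1/q}\|u\|_{q'}.$$

So for $\Delta\in\mathcal Q_d$ and all $u,v\in\mathcal V$,

$$|u^\top\Delta_0^\circ v|\le8(J+1)^\gamma\omega(t_*)\|u\|_{q'}\|v\|_p.$$

Lemma A.2 extends this to all vectors at the cost of a factor $9$. ∎

**Proof of Theorem 2.1.** Let $\Delta$ be the true parameter. For fixed $A$, the variable $\langle A,Y-\Delta\rangle$ is distributed as $\sum_lc_l(g_l^2-1)$ with independent standard normal $g_l$. The coefficients are the eigenvalues of $\Sigma_k^{1/2}A_k\Sigma_k^{1/2}/n_k$, each repeated $n_k$ times.

By Bernstein's inequality for such sums [3, Section 2.4], the absolute value exceeds $2\|c\|_2\sqrt y+2\|c\|_\infty y$ with probability at most $2e^{-y}$. Since $\|\Sigma_k\|_2\le2\rho$, for $z\ge1$ we get

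$$\mathbb P\big(|\langle A,Y-\Delta\rangle|>z\pi_m(A)\big)\le2d^{-6mz}. \tag{A.2}$$

Let $Z$ be the maximum of $1$ and the objective in Step 3 evaluated at the true $\Delta$. We have $|\mathcal F_m|\le d^m(2J+3)^{2m}\le d^{5m}$. Therefore

$$\mathbb P(Z>z)\le2\sum_{m\ge1}d^{-mz}\le3d^{-z}.$$

By the definition of $\widehat\Delta$, we have $|\langle A_f,\widehat\Delta-\Delta\rangle|\le2Z\pi_m(A_f)$ for all $m$ and $f\in\mathcal F_m$. Convexity and symmetry give $(\widehat\Delta-\Delta)/(2Z)\in\mathcal K$. This tuple therefore lies in $\mathcal Q_d$. Proposition A.4 and $\omega(t_*)\le\sqrt{300}\,\rho\,\omega(L)$ complete the proof. ∎

**Proof of Theorem 2.2.** Let $\Delta\in\mathcal K$ be $1$-faint and put $a=1/(8\rho)$. All covariance matrices below dominate $I/2$. For two such matrices, the sum of the two Kullback–Leibler divergences is

$$\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le2\|\Sigma-\Sigma'\|_F^2.$$

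We also use the two-point bound

$$\tfrac12\big(\mathbb E_+|\hat c-c|+\mathbb E_-|\hat c+c|\big)\ge|c|\,\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).$$

If $\Delta$ is diagonal, the data distributions under $\pm a\Delta$ have divergence at most $8a^2$. By Pinsker's inequality their total variation distance is at most $1/2$. Applying the two-point bound to the largest entry of $\Delta_0$ shows that the maximal expected error is at least $a\|\Delta_0\|/2$.

Otherwise $\Delta=B+B^\top$ with $B=P_{T^c}\Delta P_T$, and one of $\|B_0\|,\|B_0^\top\|$ is at least $\|\Delta_0\|/2$. Suppose it is the first; the second case is identical with rows and columns exchanged. Choose $u$ supported on $T^c$ and $v$ supported on $T$ with $\|u\|_{q'}=\|v\|_p=1$ and $u^\top B_0v=\|B_0\|$. Put $c_j=v_j\,u^\top B_0e_j$.

Consider the parameters $aD_\varepsilon\Delta D_\varepsilon$, where $\varepsilon_j$ is a uniform random sign for $j\in T$ and equals $1$ elsewhere. Changing one sign gives divergence at most $16a^2\iota_j(\Delta)\le1/4$, and so total variation distance at most $1/2$. Maximizing over sign changes of $v$ shows that any estimator satisfies

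$$\|\widehat\Sigma-\Sigma_0\|\ge\sum_{j\in T}\big|v_j\,u^\top\widehat\Sigma e_j-a\varepsilon_jc_j\big|.$$

Apply the two-point bound to each term, conditionally on the other signs. The average expected error is at least $\frac a2\sum_j|c_j|\ge a\|\Delta_0\|/4$. Jensen's inequality and a supremum over $\Delta$ finish the proof. ∎

### B. Proofs for Section 3

By (2), it suffices to evaluate $\omega(1)$ in each case.

**Proof of Theorem 3.1.** We show that $\Psi\lesssim\omega(1)\lesssim L^3\Psi$.

*Lower bound.* Fix $s\le m\le d/2$, and put $a=a(s,m)$ and $a_k=(a/2-\eta_k)_+$. Let $S=\{1,\dots,s\}$ and $T=\{s+1,\dots,s+m\}$. Let $\Delta_k$ equal $ca_k$ on $S\times T$ and $T\times S$, and zero elsewhere.

We have $|a_k-a_0|\le\eta_k$ and $a_k\le m^{-1-\alpha_k}$. All nonzero entries are within distance $2m$ of the diagonal. Hence $\Delta\in\mathcal K$ for $c=\frac12\wedge M2^{-\max_k\alpha_k}$.

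Among the indices with $\eta_k<a/2$, take one with the largest $\eta_k$. The definition of $a$ gives $a/2\le(sN_k)^{-1/2}$. Thus for $j\in T$,

$$\iota_j(\Delta)\le s\sum_ln_la_l^2\le sN_k(a/2)^2\le1.$$

So $\Delta$ is $1$-faint, and $\|\Delta_0\|\ge ca\lambda(s,m)/2$.

*Upper bound.* We use a dyadic block partition similar to that of Cai and Yuan [6]. Entries with $|i-j|\le1$ form blocks of size $w=1$. For any other pair $(i,j)$, take the largest $w=2^l$ for which the dyadic intervals of length $w$ containing $i$ and $j$ are neither equal nor adjacent. The product of these two intervals is the block of $(i,j)$.

Every block has sides at most $w\le d/2$. Except for the diagonal singletons, its entries satisfy $|i-j|\ge w$. For blocks of the second kind, the indices of the two intervals differ by $\pm2$ or $\pm3$. The blocks therefore split into at most $4J+3$ families, each with pairwise disjoint row sets and pairwise disjoint column sets. Since $p\le q$, the norm of a matrix supported on one family is the largest norm of its blocks.

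Let $\Delta\in\mathcal K$ be $1$-faint. Put $B=\Delta$ in the diagonal case and $B=P_{T^c}\Delta P_T$ otherwise, so that $\iota_j(B)\le1$ for all $j$. The restriction $E$ of $B_0$ to some block satisfies $\|E\|\vee\|E^\top\|\gtrsim\|\Delta_0\|/L$.

Each element of $\mathcal V$ is a sum of at most $J+1$ disjointly supported vectors, each of constant modulus on its support. By Lemma A.2, we can therefore find a rectangle $S\times T'$ in this block on which $B=\Delta$, and signs $\varepsilon_i,\varepsilon'_j$, with the following property. If $a_k$ is the average of $\varepsilon_i\varepsilon'_j(\Delta_k)_{ij}$ over $S\times T'$, and $s\le m$ are the two side lengths, then

$$\lambda(s,m)|a_0|\gtrsim\|\Delta_0\|/L^3.$$

These averages satisfy three constraints:

$$|a_k|\le Mm^{-1-\alpha_k},\qquad|a_k-a_0|\le\eta_k,\qquad s\sum_kn_ka_k^2\le1.$$

The first holds because absolute row and column sums in the block are at most $Mw^{-\alpha_k}$, and $m\le w$. For the second, restricting to a rectangle, changing signs and averaging over row and column permutations do not increase $\nu_k$. Apply this to $\Delta_k-\Delta_0$ on both $S\times T'$ and $T'\times S$. The third follows from $|S||T'|\sum_kn_ka_k^2\le\sum_{j\in T'}\iota_j(B)\le|T'|$.

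For each $k$, the first two constraints give $|a_0|\le\eta_k+Mm^{-1-\alpha_k}$. By the third, some $l$ with $\eta_l\le\eta_k$ has $|a_l|\le(sN_k)^{-1/2}$, so $|a_0|\le\eta_k+(sN_k)^{-1/2}$. Hence $|a_0|\le(1\vee M)\,a(s,m)$. ∎

**Proof of Corollary 3.2.** For $K=1$,

$$a(s,m)\asymp\Big(m^{-1-\alpha_{\max}}\wedge(sn)^{-1/2}\Big)+\Big(m^{-1-\alpha}\wedge(sn_0)^{-1/2}\wedge\eta_1\Big).$$

Multiply by $\lambda(s,m)=\sqrt{sm}$. The first term is largest at $s=m\asymp n^{1/(2\alpha_{\max}+1)}$, which gives the first term of the rate. The second becomes

$$\min\Big\{\sqrt{s/m}\;m^{-\alpha},\ \sqrt{m/n_0},\ \delta\sqrt{sm}/\nu_1(s,m)\Big\}. \tag{B.1}$$

In the three rows of Table 1, $\nu_1(s,m)$ equals $\sqrt{sm}$, $m^{1/r}$ and $sm$.

In the first two rows, $s=m$ is optimal. Balancing $m^{-\alpha}$ against each of the other two terms gives the stated values. If the balance point exceeds $d/2$, both the stated and the true value are $O(d^{-\alpha})=O(n^{-1/2})$, and they are absorbed by the first term.

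In the third row, to make (B.1) at least $\epsilon\le1$ it is best, up to rounding, to take $m=1\vee n_0\epsilon^2$ and $s=1\vee\epsilon^2m^{1+2\alpha}$. The requirement $s\le m$ becomes $\epsilon^2\le n_0^{-2\alpha/(2\alpha+1)}$, which also ensures $m\lesssim d$. The requirement $sm\epsilon^2\le\delta^2$ becomes

$$\max\{\epsilon^2,\ n_0\epsilon^4,\ n_0^{2+2\alpha}\epsilon^{8+4\alpha}\}\le\delta^2.$$

This is $\epsilon^2\le\psi$. ∎

**Proof of Proposition 3.3.** Let $\omega_a$ and $\omega_b$ be the moduli at $t=1$ of the two one-sample problems in (4). Tuples of the forms $(A,A)$ and $(A,0)$ show that $\omega(1)\ge\omega_a\vee\omega_b$.

Conversely, let $\Delta\in\mathcal K$ be $1$-faint. Write $\Delta_0/2=A+A'$, where $A$ keeps the entries at which $|\Delta_1|\ge|\Delta_0|/2$.

Entrywise, $|A|\le|\Delta_0|\wedge|\Delta_1|$. So $A\in\mathcal A_0\cap\mathcal A_1$, and $A$ is $1$-faint for sample size $n_0+n_1$. Likewise $|A'|\le|\Delta_0|\wedge|\Delta_1-\Delta_0|$. So $A'\in\mathcal A_0\cap\mathcal D$, and $A'$ is $1$-faint for sample size $n_0$. Hence $\omega(1)\le2\omega_a+2\omega_b$. ∎

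**Proof of Proposition 3.4.** For a $1$-faint $\Delta\in\mathcal K$, define $B$ as in the proof of Theorem 3.1. Then $\|\Delta_0\|_2=\|B_0\|_2$.

Each row of $B_0$ has at most $\kappa$ nonzero entries. By the Cauchy–Schwarz inequality, $\|B_0\|_2$ is at most $\sqrt\kappa$ times its largest column norm. That column norm is at most $n_0^{-1/2}\wedge(n_1^{-1/2}+\delta)$. Also,

$$\|B_0\|_2\le\delta+\|B_1\|_F\le\delta+\sqrt{d/n_1}.$$

These inequalities give the upper bound.

For the lower bound, let $H$ be the adjacency matrix of $G$. Let $\bar H$ be $2\kappa/d$ times the adjacency matrix of the complete bipartite graph with the same parts. Both have spectral norm $\kappa$, and $\|H-\bar H\|_2\le2\sqrt\kappa$. Their squared column norms are $\kappa$ and $2\kappa^2/d$. The following tuples are therefore $1$-faint and belong to $\mathcal K$:

- $(aH,aH)$ with $a\kappa=\sqrt{\kappa/n}$;
- $(aH,0)$ with $a\kappa=\delta\wedge\sqrt{\kappa/n_0}$;
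- $(aH,a\bar H)$ with $a\kappa=\frac12\min\{\sqrt{\kappa/n_0},\ \sqrt\kappa\,\delta,\ \sqrt{d/n_1}\}$.

Together they give the matching lower bound. The first two tuples and the same Cauchy–Schwarz bound also evaluate the two moduli on the right side of (4). ∎

### C. Proofs for Section 4

**Proof of Theorem 4.1.** For a tuple $W$ of tapers, define

$$\beta(W)=\max_{\Delta\in\mathcal K}\Big\|\Delta_0-\sum_kW_k\odot\Delta_k\Big\|_2,$$

$$V(W)^2=\max_j\sum_k\frac{\|W_ke_j\|_2^2}{n_k},\qquad b(W)=\max_k\frac{\|W_k\|_2}{n_k}.$$

*Lower bound.* The set $\mathcal K/\rho$ lies in the model, so the maximal risk of $W$ is at least $\beta(W)^2/\rho^2$ by Jensen's inequality. At $\Delta=0$, the expected squared norms of the columns of the error show that the risk is at least $V(W)^2$.

Entrywise multiplication commutes with multiplication by diagonal matrices. Moreover, $\|\sum_iD_iE_iD_i\|_2\le\max_i\|E_i\|_2$ when $\sum_iD_i^2\preceq I$. Hence $\beta(W)$ is unchanged if $\mathcal K$ is replaced by $\mathcal K^\sharp$.

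For any tuple $B$, the Cauchy–Schwarz inequality over $(k,i,j)$ gives

$$\Big\|\sum_kW_k\odot B_k\Big\|_2\le V(W)\max_j\iota_j(B)^{1/2}.$$

For a $1$-faint $\Delta\in\mathcal K^\sharp$, apply this with $B$ as in the proof of Theorem 3.1. We obtain $\|\Delta_0\|_2\le\beta(W)+V(W)$, which proves the lower bound.

*Upper bound, Step 1: the stochastic error.* We follow [10]. Theorem 3.2 of that paper states that independent, symmetrically distributed, symmetric random matrices $Z_i$ of order $d\ge3$ satisfy

$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|_2^2\Big)^{1/2}\le\sqrt{2eL}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|_2^{1/2}+4eL\Big(\mathbb E\max_i\|Z_i\|_2^2\Big)^{1/2}.$$

After symmetrization, apply it to the matrices $\pm W_k\odot(X_{k,i}X_{k,i}^\top)/n_k$. For $X\sim N(0,\Sigma_k)$ and any vector $w$,

$$\mathbb E\|(W_k\odot XX^\top)w\|_2^2=\sum_i\mathbb E\,X_i^2\Big(\sum_j(W_k)_{ij}w_jX_j\Big)^2\le12\rho^2\sum_jw_j^2\|W_ke_j\|_2^2.$$

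Also $\|W_k\odot XX^\top\|_2\le\|W_k\|_2\|X\|_\infty^2$, and $\mathbb E\max_{k,i}\|X_{k,i}\|_\infty^4\lesssim\log^2(nd)$. With $\tau=\log^2(nd)$, the root mean square stochastic error is thus at most a constant times

$$\sigma(W)=\tfrac12\big(\sqrt\tau\,V(W)+\tau\,b(W)/\rho\big). \tag{C.1}$$

It remains to show that

$$\min_W\{\beta(W)+\sigma(W)\} \tag{C.2}$$

is at most $CL\,\omega^\sharp(\tau)$.

*Step 2: duality.* Let $\mathcal N$ be the convex hull of $\{D_w\Delta D_w:\|w\|_2\le1,\ \Delta\in\mathcal K\}$, which is compact. Then

$$\beta(W)=\max_{G\in\mathcal N}\{\mathbf 1^\top G_0\mathbf 1-\langle W,G\rangle\}.$$

By the minimax theorem, (C.2) equals $\mathbf 1^\top G_0\mathbf 1$ for some $G\in\mathcal N$ with $\langle W,G\rangle\le\sigma(W)$ for all $W$.

Write $G=\sum_l\theta_lD_{w_l}\Delta^{(l)}D_{w_l}$ as a convex combination, and put $a_j=1/d+\sum_l\theta_lw_{lj}^2$. Then $\sum_ja_j\le2$. For any $s\ge a$ entrywise and $r_j=\sqrt{s_j}$,

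$$\Gamma=D_r^{-1}GD_r^{-1}\in\mathcal K^\sharp.$$

*Step 3: choice of the scaling.* Let $g_{ij}=\sum_kn_k(G_k)_{ij}^2$. Choose $s\ge a$ to minimize

$$\sum_{i,j}\frac{g_{ij}}{s_i+s_j}+2\tau\sum_js_j.$$

The first-order conditions say that $c_j=\sum_ig_{ij}/(s_i+s_j)^2$ is at most $\tau$, with equality when $s_j>a_j$.

Test the constraint on $G$ with

$$(W_k)_{ij}=\frac{n_k(G_k)_{ij}}{s_i+s_j}=n_k(\Gamma_k)_{ij}\,\frac{r_ir_j}{s_i+s_j}.$$

Then $V(W)^2=\max_jc_j\le\tau$. The Cauchy matrix with entries $r_ir_j/(s_i+s_j)$ is positive semidefinite with diagonal $1/2$. By Schur's theorem on entrywise products, $b(W)\le\rho/2$. Therefore

$$2\sum_js_jc_j=\sum_{i,j}\frac{g_{ij}}{s_i+s_j}=\langle W,G\rangle\le\sigma(W)\le\tau.$$

It follows that $\sum_{j:s_j>a_j}s_j\le1/2$, and so $\sum_js_j\le3$. Since $s_is_j/(s_i+s_j)\ge(s_i\wedge s_j)/2$, it also follows that

$$\sum_{i,j}(s_i\wedge s_j)\sum_kn_k(\Gamma_k)_{ij}^2\le2\tau.$$

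Label the variables so that $s_1\ge\dots\ge s_d$, and put

$$h_j=1+\tau^{-1}\sum_{i\le j}\sum_kn_k(\Gamma_k)_{ij}^2.$$

The last two bounds give $\sum_js_jh_j\le5$.

*Step 4: reduction to faint tuples.* We bound $\mathbf 1^\top G_0\mathbf 1=r^\top\Gamma_0r$.

The tuple $h_j^{-1/2}P_{\{j\}}\Gamma P_{\{j\}}$ lies in $\mathcal K^\sharp$ and is $\tau$-faint. The diagonal therefore contributes at most $\omega^\sharp(\tau)\sum_js_j\sqrt{h_j}\le5\omega^\sharp(\tau)$.

Repeated bisection of $[d]$ splits the pairs $i<j$ into $J$ families of rectangles $S\times T$, with $S$ preceding $T$. Within a family the sets $S$ are disjoint, and so are the sets $T$. Lemma A.1(b), applied to $\mathcal K^\sharp$ with $D_{jj}=h_j^{-1/2}$, gives

$$r_S^\top\Gamma_0r_T\le\omega^\sharp(\tau)\Big(\sum_{i\in S}s_i\Big)^{1/2}\Big(\sum_{j\in T}s_jh_j\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, each family contributes at most $\sqrt{15}\,\omega^\sharp(\tau)$. Hence (C.2) is at most $(5+8J)\,\omega^\sharp(\tau)$. Since $\omega^\sharp(\tau)\le\sqrt\tau\,\omega^\sharp(1)$, the upper bound follows. The last assertion of the theorem is (2) applied to $\mathcal K^\sharp$. ∎

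**Proof of Corollary 4.2.** Take an integer $m\le d/2$ with $m\asymp n_0^{1/(2\alpha+1)}$, and put $h=c(\delta\wedge m^{-\alpha})$ for a small constant $c$. For $i\le m<j\le2m$, the tuple $\big(h(e_ie_j^\top+e_je_i^\top),\,0\big)$ lies in $\mathcal K$.

Combine these tuples using the diagonal matrices $m^{-1/2}P_{\{i,j\}}$, whose squares sum to $P_{[2m]}$. The result lies in $\mathcal K^\sharp$. Its source component is zero, and its target component equals $h/m$ on an $m\times m$ off-diagonal block and on the transposed block. Its norm is $h$, and each column has information at most $n_0h^2/m\le1$. Hence $\omega^\sharp(1)\ge h$, and Theorem 4.1 applies. ∎

## References

[1] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proceedings of COLT*, PMLR **30** 1046–1066.

[2] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

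[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Cai, T. T. and Kim, D. Transfer learning for covariance matrix estimation: Optimality and adaptivity. Manuscript.

[5] Cai, T. T., Ren, Z. and Zhou, H. H. (2016). Estimating structured high-dimensional covariance and precision matrices: Optimal rates and adaptive estimation. *Electron. J. Stat.* **10** 1–59.

[6] Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* **40** 2014–2042.

[7] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38** 2118–2144.

[8] Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

[9] Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

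[10] Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: An analysis via matrix concentration inequalities. *Inf. Inference* **1** 2–20. arXiv:1109.1637.

[11] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[12] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: Asymptopia? *J. R. Stat. Soc. Ser. B* **57** 301–369.

[13] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[14] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[15] Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* **14** 458–502. arXiv:1803.06446.

[16] Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153** 405–419.

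[17] Loebl, R. I. and Paulsen, V. I. (1981). Some remarks on $C^*$-convexity. *Linear Algebra Appl.* **35** 63–78.

[18] Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.* **182** 307–325.

[19] Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[20] Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
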